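# The cost of spatial detrending in semi-functional partial linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial semi-functional partial linear regression is studied under stationarity, but applied to data from which a spatial trend has been removed. We determine what the unknown trend costs for estimating the slope. The sites form an $N$-dimensional lattice, the centred curves lie in a subset of covering dimension $d$ of a Hilbert space, the regression operators are $\alpha$-Hölder with $\alpha\le1$, and the trends are $s$-Hölder. We assume sub-Gaussian tails, constant conditional covariances and geometric absolute regularity. If $s\le 1$ or $sd\ge N$, and hence for every $s$ when $d\ge N$, we obtain the minimax rate up to logarithmic factors. Its exponent is the median of three explicit numbers, capped at $1/2$. It is attained by a nearest-neighbour estimator that needs only an upper bound on $s$. In these cases, and also whenever $d\ge2$, the estimator is root-$n$ consistent and asymptotically normal if $\max\{d,\,N/s+\min(d,2)\}<4\alpha$. Under the reverse strict inequality no estimator is uniformly root-$n$ consistent. In particular, a twice differentiable trend in the curve can destroy the root-$n$ rate in a model where such trends in the response and the scalar covariates are harmless.

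**Mathematics Subject Classification (2020).** 62G08, 62G20, 62C20, 62M30, 62R10

**Keywords.** Detrending, functional data analysis, minimax rate, nearest neighbours, partial linear regression, random fields

## 1. Introduction

The semi-functional partial linear regression (SFPLR) model of Aneiros-Pérez and Vieu [1] explains a response $Y$ by a vector $X\in\mathbb R^p$ and a curve $Z$ through

$$Y=X^T\beta+g(Z)+\varepsilon. \tag{1.1}$$

For stationary fields on a lattice, Benallou et al. [5] studied kernel estimators of this model. Baouche et al. [3] combined local linear fitting with $k$-nearest neighbours (kNN), and stated a root-$n$ normal limit for the slope $\beta$. Recent work on spatial functional kNN regression [7] also assumes stationarity.

The pollution data analysed in [3] are not stationary. The authors therefore estimate spatial trends for $X$, $Z$ and $Y$, subtract them, and fit (1.1) to the residuals. This step lies outside their theory, and it suggests a question. *How well can $\beta$ be estimated when the stationary field is seen only through unknown trends?* The three trends do not play the same role. Those of $X$ and $Y$ enter the model additively, whereas that of $Z$ sits inside the unknown operator $g$.

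Earlier results on detrending give sufficient conditions for particular procedures. Hallin et al. [12], from whom the step is taken, and Lu et al. [18] treat spatial quantile regression after the removal of sufficiently smooth trends. Mammen et al. [19] give conditions for root-$n$ normality of semiparametric estimators with generated covariates. For spatial functional data, Bouka et al. [8] allow a nonparametric spatial term in the response, and Dette and Hu [9] estimate the mean itself. We know of no lower bound for the slope that accounts for detrending.

Without a trend, the relevant rates are those of quadratic functionals. The threshold $d=4\alpha$ appears in Robins et al. [22]. For a residual variance, the rate $n^{-4\alpha/(4\alpha+d)}$ under random design is due to Shen et al. [24], and the slower rate under equispaced design to Wang et al. [25]. See [2, 10] for recent developments with smoother regression functions.

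We show that there are four regimes, governed by $\nu=N/s$. In the first, detrending does not affect the exponent. In the second, the rate is set by the error of the estimated trend. In the third, the problem behaves as if the curve had dimension $d+\nu$. In the fourth, the spacing of the lattice is the obstacle. The lower bound holds for all values of the parameters. It is matched up to logarithms when $s\le1$ or $sd\ge N$, under the hypotheses of Section 3.

The third regime is the least expected. The model contains one unknown function of $d$ variables and another of $N$ variables, yet their complexities add in the rate, as they would for a single function of all the variables together. The proof uses a rapidly oscillating regression operator whose phase is scrambled by a small random trend. A set of observations then carries appreciable information only if each of its members has a close site and a close curve within the set.

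Section 2 describes the model and the estimator. Section 3 contains the hypotheses and the results, and Section 4 compares the regimes on examples. Section 5 concludes, and the proofs are in the Appendix.

## 2. The model and the nearest-neighbour estimator

Let $\mathcal F$ be an infinite-dimensional separable Hilbert space with orthonormal basis $(e_k)$. Let $(Y_{\mathbf i},X_{\mathbf i},Z_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field in $\mathbb R\times\mathbb R^p\times\mathcal F$ with

$$Y_{\mathbf i}=X_{\mathbf i}^T\beta+g(Z_{\mathbf i})+\varepsilon_{\mathbf i},\qquad X_{\mathbf i}=g_X(Z_{\mathbf i})+\theta_{\mathbf i}. \tag{2.1}$$

The observation region is $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, of size $\widehat n=n_1\cdots n_N$. The sides tend to infinity with bounded ratios. With $t_{\mathbf i}=(i_1/n_1,\dots,i_N/n_N)$, we observe

$$\widetilde X_{\mathbf i}=m_1(t_{\mathbf i})+X_{\mathbf i},\qquad \widetilde Z_{\mathbf i}=m_2(t_{\mathbf i})+Z_{\mathbf i},\qquad \widetilde Y_{\mathbf i}=m_3(t_{\mathbf i})+Y_{\mathbf i}. \tag{2.2}$$

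If the trends and the conditional means of $X$ and $Y$ given $Z$ were known, least squares would give

$$\overline\beta=\beta+\Big(\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\theta_{\mathbf i}\theta_{\mathbf i}^T\Big)^{-1}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\theta_{\mathbf i}\varepsilon_{\mathbf i}. \tag{2.3}$$

We approximate $\overline\beta$ by differencing neighbouring observations, as in [26], and let the data decide which notion of neighbour to use.

**Sublattices.** Put $L=\lceil\log^2\widehat n\rceil$ and split $\mathcal I_{\mathbf n}$ into its $L^N$ residue classes modulo $L$. The following construction is carried out in each class. Number its sites $1,\dots,n$, so that $n\asymp\widehat n/L^N$. Let $\widetilde V$ be the $n\times(p+1)$ matrix with rows $(\widetilde X_i^T,\widetilde Y_i)$.

**Groups of neighbours.** Given a pseudo-metric $D$ on the sites and a radius $h$, apply the leader algorithm [13]. Visit the sites in order. A site becomes a centre if its $D$-distance to every earlier centre exceeds $h$. Otherwise it joins the group of its nearest earlier centre, with ties broken by index.

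Let $K$ be the number of centres. If $K<n$, let $\mathcal G$ be the collection of groups with at least two members and let $n'$ be their total size. Define the symmetric matrix $A=A(D,h)$ by

$$v^TAv=\frac1{n'}\sum_{G\in\mathcal G}\frac1{|G|-1}\sum_{i<j,\ i,j\in G}(v_i-v_j)^2. \tag{2.4}$$

**Candidates.** Fix an integer $\bar s\ge1$, and let $h,\ell,\ell'$ range over the powers of $2$ in $[n^{-2},1]$. Partition $(0,1]^N$ into cubes of side $\ell$. Let $S_\ell$ be the orthogonal projection of $\mathbb R^n$ onto the functions of the site that are polynomials of degree less than $\bar s$ on each cube.

Put $q=\lceil\log^2n\rceil$. Let $\mathcal M_\ell$ be the finite set of $\mathbb R^q$-valued piecewise polynomials of the same kind with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. We also use a random projection of Johnson–Lindenstrauss type [16],
$$\Pi z=q^{-1/2}\sum_k\langle z,e_k\rangle\gamma_k,$$
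where the $\gamma_k$ are i.i.d. $\mathcal N(0,I_q)$ and independent of the data.

The candidate matrices $B$ are $I/n$ and the following, whenever they are defined.

- **(a) Detrended curves.** Take $D(i,j)=\|\widehat Z_i-\widehat Z_j\|$ with $\widehat Z=(I-S_\ell)\widetilde Z$, and $B=(I-S_\ell)A(I-S_\ell)$.
- **(b) Raw curves at nearby sites.** Take $D(i,j)=\|\widetilde Z_i-\widetilde Z_j\|+h|t_i-t_j|/\ell$, and $B=A$.
- **(c) Trial trends.** For $\mu\in\mathcal M_{\ell'}$, take $D(i,j)=|\Pi\widetilde Z_i-\mu(t_i)-\Pi\widetilde Z_j+\mu(t_j)|$, and $B=(I-S_\ell)A(I-S_\ell)$.
- **(d) Additive adjustment.** Take $D(i,j)=\|\widetilde Z_i-\widetilde Z_j\|$, and $B=(I-P)/\operatorname{tr}(I-P)$. Here $P$ projects onto the span of the range of $S_\ell$ and the indicators of all $K$ groups.

**Selection.** Set $x=2\log n+\log|\mathcal M_{\ell'}|$ for type (c), and $x=2\log n$ otherwise. In the manner of penalised model selection [4], put

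$$\operatorname{pen}(B)=|\operatorname{tr}B-1|+\sqrt x\,\|B-I/n\|_F+x(\|B\|+1/n), \tag{2.5}$$

where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms. Let $\widehat B$ minimise $\operatorname{tr}(\widetilde V^TB\widetilde V)+\operatorname{pen}(B)\log n$ over the candidates. Finally, set

$$\widehat\Gamma=\sum_{\text{classes}}\frac n{\widehat n}\,\widetilde V^T\widehat B\widetilde V,\qquad \widehat\beta=\widehat\Gamma_{XX}^{-1}\widehat\Gamma_{XY}, \tag{2.6}$$

with $\widehat\beta=0$ if the block $\widehat\Gamma_{XX}$ is singular.

## 3. Hypotheses and the theoretical results

Fix $\alpha\in(0,1]$, an integer $d\ge1$, a number $s>0$ and a constant $C_0$. Let $\mathcal P$ be the class of models (2.1)–(2.2) that satisfy the following conditions.

**Technical assumptions**

**(A1)** For disjoint finite sets $E,E'\subset\mathbb Z^N$, the joint law of the field on $E$ and $E'$ is within total variation distance
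$$C_0\min(|E|,|E'|)\exp\{-\operatorname{dist}(E,E')/C_0\}$$
of the product of its two marginals.

**(A2)** $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|^2/C_0)\le2$. The curve $Z$ takes values in a set $\mathcal S$ such that, for $R\ge1$ and $0<u\le R$, the set $\{z\in\mathcal S:\|z\|\le R\}$ is covered by at most $C_0(R/u)^d$ balls of radius $u$.

**(A3)** $|\beta|\le C_0$, and $g$ and $g_X$ are $\alpha$-Hölder on $\mathcal S$ with constant $C_0$.

**(A4)** $\mathbb E(\theta|Z)=0$, $\mathbb E(\varepsilon|X,Z)=0$ and $\mathbb E[\exp\{(|\theta|^2+\varepsilon^2)/C_0\}|Z]\le2$. The quantities $\mathbb E(\varepsilon^2|Z)$ and $\Sigma=\mathbb E(\theta\theta^T|Z)$ are non-random, and $\Sigma\succeq I/C_0$.

**(A5)** With $k=\lceil s\rceil-1$, the trends $m_1,m_2,m_3$ and their partial derivatives up to order $k$ are bounded in norm by $C_0$ on $[0,1]^N$. The derivatives of order $k$ are $(s-k)$-Hölder with constant $C_0$.

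Assumption (A1) is stronger than the polynomial strong mixing used in [3]. It matters only for the upper bounds. The covering condition in (A2) follows from a uniform small-ball bound $\mathbb P(\|Z-z\|\le h)\ge ch^d$ for $z\in\mathcal S$ and $h\le1$. The set $\mathcal S$ is unknown and need not lie in a finite-dimensional subspace. Assumption (A3) is the usual regularity condition for SFPLR, and (A4) adds homoscedasticity and light tails. In (A5) there is no restriction on the dimension of the range of $m_2$.

Put $\nu=N/s$ and

$$\kappa_0=\frac{4\alpha}{4\alpha+d},\qquad \kappa_1=\frac{2\alpha}{2+\nu},\qquad \kappa_2=\min\Big\{\frac{4\alpha}{4\alpha+d+\nu},\frac{2\alpha}{\nu}\Big\}.$$

Since $\kappa_2<\kappa_0$, the median of these numbers is

$$\kappa=\max\{\kappa_2,\min(\kappa_0,\kappa_1)\}=\min\{\kappa_0,\max(\kappa_1,\kappa_2)\}. \tag{3.1}$$

Our bounds match under the condition

$$s\le1\quad\text{or}\quad sd\ge N, \tag{3.2}$$

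which is automatic when $d\ge N$. The first result compares $\widehat\beta$ with the infeasible estimator (2.3).

**Theorem 3.1.** *Let $s\le\bar s$ and assume (3.2). There is a constant $C$ such that*
$$\sup_{\mathcal P}\mathbb P\big(|\widehat\beta-\overline\beta|>\widehat n^{-\kappa}\log^C\widehat n\big)\longrightarrow0.$$
*Moreover, $\widehat\beta-\beta=O_{\mathbb P}(\widehat n^{-1/2}+\widehat n^{-\kappa}\log^C\widehat n)$ uniformly over $\mathcal P$. If (3.2) fails, both statements hold with $2\alpha/(2\alpha+\nu)$ in place of $\kappa$.*

The second result does not require (3.2).

**Theorem 3.2.** *Let $C_0$ be large enough, depending on $p$ and $d$. Then*
$$\liminf_{\mathbf n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P}\ \mathbb P\Big(|\check\beta-\beta|\ge\max\Big\{\frac1{2\sqrt{\widehat n}},\frac{\widehat n^{-\kappa}}{\log^{12}\widehat n}\Big\}\Big)\ge\frac14,$$
*where the infimum is over all estimators, randomised or not. The bound already holds on the subclass with independent sites, Gaussian errors, $m_1=m_3=0$, and $Z$ standard Gaussian on a known $d$-dimensional subspace.*

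Thus, under (3.2), the minimax rate is $\widehat n^{-\min(1/2,\kappa)}$ up to logarithmic factors. This locates the root-$n$ threshold.

**Corollary 3.3.** *Put $d^*=\max\{d,\ N/s+\min(d,2)\}$.*

*(i) Suppose that $d^*<4\alpha$, that $s\le\bar s$, and that $d\ge2$ or (3.2) holds. Then, for every model in $\mathcal P$,*
$$\sqrt{\widehat n}\,(\widehat\beta-\beta)\xrightarrow{D}\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}),\qquad \Omega=\sum_{\mathbf i\in\mathbb Z^N}\mathbb E(\varepsilon_{\mathbf 0}\varepsilon_{\mathbf i}\theta_{\mathbf 0}\theta_{\mathbf i}^T). \tag{3.3}$$

*(ii) If $d^*>4\alpha$ and $C_0$ is as in Theorem 3.2, no estimator is $\sqrt{\widehat n}$-consistent uniformly over $\mathcal P$.*

The covariance in (3.3) is that of $\overline\beta$, so in case (i) the trends have no first-order effect. The last result shows how much less is needed when only $X$ and $Y$ have trends.

**Proposition 3.4.** *If $d<4\alpha$ and $N/4<s\le\bar s$, then (3.3) holds for every model in $\mathcal P$ in which $m_2$ is constant.*

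## 4. Comparative study of the rates

Write $d_0=d-4(1-\alpha)$. Formula (3.1) gives

$$\kappa=\begin{cases}4\alpha/(4\alpha+d),&\nu\le d_0/2,\\ 2\alpha/(2+\nu),&d_0/2\le\nu\le d_0,\\ 4\alpha/(4\alpha+d+\nu),&d_0\le\nu\le d+4\alpha,\\ 2\alpha/\nu,&\nu\ge d+4\alpha.\end{cases}$$

The first two ranges are empty if $d_0\le0$.

Smoothing over the sites recovers the trend with error about $\widehat n^{-1/(2+\nu)}$. This error passes through both $g$ and $g_X$, which accounts for $\kappa_1$. When $\nu>d_0$ and (3.2) holds, a better exponent is available. For $s\le1$ it is reached without detrending, by comparing raw curves at nearby sites. For $s>1$ it is reached by using $X$ and $Y$ to choose the trend of $Z$.

**Table 1.** Minimax rates on a planar lattice ($N=2$), computed from (3.1). Rates slower than $\widehat n^{-1/2}$ are given up to logarithms.

| $\alpha$ | $d$ | $s$ | $\kappa_0$ | $\kappa_1$ | $\kappa_2$ | Rate | Candidate used in the proof |
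|---|---|---|---|---|---|---|---|
| 1 | 3 | 2 | 4/7 | 2/3 | 1/2 | $\widehat n^{-1/2}$ | (a) |
| 1 | 3 | 4/5 | 4/7 | 4/9 | 8/19 | $\widehat n^{-4/9}$ | (a) |
| 1 | 1 | 4/5 | 4/5 | 4/9 | 8/15 | $\widehat n^{-1/2}$ | (b) |
| 3/5 | 2 | 2 | 6/11 | 2/5 | 4/9 | $\widehat n^{-4/9}$ | (c) |
| 1 | 1 | 1/4 | 4/5 | 1/5 | 1/4 | $\widehat n^{-1/4}$ | (b) |

In the first four rows, Proposition 3.4 gives a root-$n$ normal limit when the curve has no trend. The losses in rows 2 and 4 are therefore caused by $m_2$. For the values of $\alpha$ and $d$ in row 4, trends in $X$ and $Y$ are harmless as soon as $s>1/2$, whereas a trend in $Z$ rules out the root-$n$ rate for every $s<5$.

## 5. Conclusion

Under (A1)–(A5) and (3.2), the median formula (3.1) gives the minimax exponent for the slope in the presence of unknown trends. When root-$n$ estimation fails because $d^*>4\alpha$, no choice of smoother, bandwidth or number of neighbours can restore it uniformly over the class.

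The exact exponent remains open when $1<s<N/d$, unless Theorem 3.1 already gives the exponent $1/2$. On a planar lattice this concerns only $d=1$ with $\alpha<1$. We have not determined the logarithmic factors, nor the rate of the local linear kNN estimator of [3] on detrended data.

Our estimator is designed to establish rates and is not tuned for small samples. The family (c) is too large to search in polynomial time. The proof shows that it can be omitted when $s\le1$ or $\nu\le d_0$, and also in Corollary 3.3(i) when $d\ge2$.

## References

[1] G. Aneiros-Pérez and P. Vieu, *Semi-functional partial linear regression*, Stat. Probab. Lett. **76**, 1102–1110, 2006.

[2] P.M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170, 2026.

[3] M.E.O. Baouche, T. Benchikh, O. Fetitah and T. Guendouzi, *Spatial kNN-Local linear estimation for semi-functional partial linear regression*, Hacet. J. Math. Stat. **54** (3), 1164–1186, 2025.

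[4] A. Barron, L. Birgé and P. Massart, *Risk bounds for model selection via penalization*, Probab. Theory Relat. Fields **113**, 301–413, 1999.

[5] M. Benallou, M.K. Attouch, T. Benchikh and O. Fetitah, *Asymptotic results of semi-functional partial linear regression estimate under functional spatial dependency*, Commun. Stat. Theory Methods **51** (20), 7172–7192, 2021.

[6] E. Bolthausen, *On the central limit theorem for stationary mixing random fields*, Ann. Probab. **10**, 1047–1050, 1982.

[7] S. Bouka, *Spatial functional k-nearest-neighbour regression under polynomial dependence*, arXiv:2610.02921, 2026.

[8] S. Bouka, K. Pambo Bello and G.M. Nkiet, *On estimation and prediction in a spatial semi-functional linear regression model*, arXiv:2211.10817, 2022.

[9] H. Dette and Q. Hu, *Mean estimation in spatial functional data*, arXiv:2610.31949, 2026.

[10] E. Dobriban, R. Mukherjee, J.M. Robins and Z. Wang, *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach*, arXiv:2609.08783, 2026.

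[11] P. Doukhan, *Mixing: Properties and Examples*, Springer, 1994.

[12] M. Hallin, Z. Lu and K. Yu, *Local linear spatial quantile regression*, Bernoulli **15**, 659–686, 2009.

[13] J.A. Hartigan, *Clustering Algorithms*, Wiley, 1975.

[14] J. Indritz, *An inequality for Hermite polynomials*, Proc. Amer. Math. Soc. **12**, 981–983, 1961.

[15] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Stat. **11**, 286–295, 1983.

[16] W.B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. **26**, 189–206, 1984.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] Z. Lu, Q. Tang and L. Cheng, *Estimating spatial quantile regression with functional coefficients: a robust semiparametric framework*, Bernoulli **20**, 164–189, 2014.

[19] E. Mammen, C. Rothe and M. Schienle, *Semiparametric estimation with generated covariates*, Econom. Theory **32**, 1140–1177, 2016.

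[20] E. Mossel, J. Neeman and A. Sly, *Reconstruction and estimation in the planted partition model*, Probab. Theory Relat. Fields **162**, 431–461, 2015.

[21] A. Perry, J. Weed, A.S. Bandeira, P. Rigollet and A. Singer, *The sample complexity of multireference alignment*, SIAM J. Math. Data Sci. **1**, 497–517, 2019.

[22] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, *Semiparametric minimax rates*, Electron. J. Stat. **3**, 1305–1321, 2009.

[23] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18** (82), 2013.

[24] Y. Shen, C. Gao, D. Witten and F. Han, *Optimal estimation of variance in nonparametric regression with random design*, Ann. Stat. **48**, 3589–3618, 2020.

[25] L. Wang, L.D. Brown, T.T. Cai and M. Levine, *Effect of mean on variance function estimation in nonparametric regression*, Ann. Stat. **36**, 646–664, 2008.

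[26] A. Yatchew, *An elementary estimator of the partial linear model*, Econ. Lett. **57**, 135–143, 1997.

## APPENDIX

## Proofs section

The constants $c,C>0$ depend only on the fixed parameters, and the sample size is large. We write $u\lesssim v$ for $u\le Cv\log^Cn$. An event is *likely* if its complement has probability at most $Cn^{-c}$.

### Proof of Theorem 3.1

The sites of a residue class are at mutual distance at least $L$. Applying (A1) to one site at a time shows that the law of the field on the class is within $C_0\widehat ne^{-L/C_0}$ of an i.i.d. law in total variation. We may therefore work in one class and assume that its $(Y_i,X_i,Z_i)$ are i.i.d.

The proof rests on the decomposition $\widetilde V=f+U$, whose rows are

$$f_i=(m_1,m_3)(t_i)+F(Z_i),\qquad U_i=(\theta_i,\ \theta_i^T\beta+\varepsilon_i),$$

where $F=(g_X,\ g_X^T\beta+g)$ is $\alpha$-Hölder. Given the curves, the $U_i$ are independent, centred and uniformly sub-Gaussian, with a common non-random covariance $\Gamma$. Put $\operatorname{bias}(B)=\operatorname{tr}(f^TBf)$. We need four lemmas.

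**Lemma 5.1.** *It is likely that*
$$\|\widetilde V^T\widehat B\widetilde V-U^TU/n\|\le C\min_B\{\operatorname{bias}(B)+\operatorname{pen}(B)\log n\}.$$

*Proof.* Condition on the curves and on $\Pi$. This fixes $f$ and all the candidates, which are positive semidefinite. For $|a|\le2$ put $u=Ua$ and $v=fa$.

The Hanson–Wright inequality [23] states that, for a fixed matrix $M$,
$$|u^TMu-\mathbb Eu^TMu|\le C(\sqrt x\|M\|_F+x\|M\|)$$
outside an event of probability $2e^{-x}$. With $M=B-I/n$ the mean is $a^T\Gamma a\,(\operatorname{tr}B-1)$, so $|u^TMu|\le C\operatorname{pen}(B)$. Outside another event of probability $2e^{-x}$, the sub-Gaussian tail bound gives
$$2|v^TBu|\le C\sqrt{x\|B\|\,v^TBv}\le\tfrac12v^TBv+C\operatorname{pen}(B).$$
Hence $R_B=\widetilde V^TB\widetilde V-U^TU/n$ satisfies
$$\tfrac12v^TBv-C\operatorname{pen}(B)\le a^TR_Ba\le\tfrac32v^TBv+C\operatorname{pen}(B).$$

The sum of $e^{-x}$ over the candidates is at most $Cn^{-2}\log^3n$. It is therefore likely that these inequalities hold for all $B$ and all $a$ that are basis vectors or sums of two of them. Polarisation gives $\|R_B\|\le C\{\operatorname{bias}(B)+\operatorname{pen}(B)\}$. Summation over the basis gives
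$$\tfrac12\operatorname{bias}(B)-C\operatorname{pen}(B)\le\operatorname{tr}R_B\le\tfrac32\operatorname{bias}(B)+C\operatorname{pen}(B).$$
The matrix $\widehat B$ minimises $\operatorname{tr}R_B+\operatorname{pen}(B)\log n$. Once $\log n\ge2C$, the quantity $\operatorname{bias}(\widehat B)+\operatorname{pen}(\widehat B)\log n$ is thus at most three times its minimum over the candidates. ∎

**Lemma 5.2.** *Let $A$ be given by (2.4) and put $w=K/\{n(n-K)\}$. Let $S$ be an orthogonal projection, possibly zero, with entries bounded in absolute value by $\varsigma$. Then $B=(I-S)A(I-S)$ satisfies*
$$\operatorname{pen}(B)\le C\{\varsigma+\sqrt{wx}+(w+1/n)x\},\qquad \operatorname{bias}(B)\le C\max|((I-S)f)_i-((I-S)f)_j|^2,$$
*where the maximum is over pairs with $D(i,j)\le2h$.*

*Proof.* Each group has $D$-diameter at most $2h$, so the bias bound follows from (2.4).

We have $\operatorname{tr}A=1$ and $\sum_{i,j}|A_{ij}|=2$. Since $n'\ge n-K$, we also have $\|A\|\le2/n'\le2(w+1/n)$. Moreover $|\mathcal G|\le\min(K,n-K)\le2K(n-K)/n$, so
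$$\|A-I/n\|_F^2=\frac1{n'}-\frac1n+\frac1{n'^2}\sum_{G\in\mathcal G}\frac{|G|}{|G|-1}\le5w.$$
Finally, $|\operatorname{tr}B-1|=\operatorname{tr}(AS)\le2\varsigma$ and
$$\|B-A\|_F\le2\|AS\|_F\le2\{\|A\|\operatorname{tr}(AS)\}^{1/2}.$$
Substitute in (2.5), using $\|B\|\le\|A\|$ and $\sqrt{x\|A\|\varsigma}\le\varsigma+x\|A\|$. ∎

**Lemma 5.3.** *Partition the sites into $J$ fixed boxes, each with at least two sites, and partition $\mathcal F$ into $M$ fixed Borel cells. Label each site by its box and by the cell of $Z_i$. Outside an event of probability $CJM/n^2$, the following holds: for every $(D,h)$ such that equal labels imply $D\le h$, we have $K<n$ and $w\le CJM/n^2$.*

*Proof.* Distinct centres have distinct labels, so $K$ is at most the number $K^*$ of labels that occur. If $JM\le n/2$, the bound $K^*\le JM$ suffices.

Suppose that $JM>n/2$. In a box with $b$ sites, use independent randomisation to split each cell of probability $\pi>0$ into $\lceil b\pi\rceil$ equally likely subcells. There are at most $M+b$ subcells, with probabilities $\pi_c\le1/b$. Subcell $c$ receives at least two sites with probability at least
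$$\binom b2\pi_c^2(1-1/b)^{b-2}\ge b^2\pi_c^2/11.$$
Let $T$ count the subcells that receive at least two sites, over all boxes. Then $n-K^*\ge T$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb ET\ge\frac1{11}\sum_{\text{boxes}}\frac{b^2}{M+b}\ge\frac{n^2}{11(JM+n)}\ge\frac{n^2}{33JM}.$$
Increasing functions of distinct multinomial counts are non-positively correlated [15], so $\operatorname{Var}T\le\mathbb ET$. Hence $T\ge\mathbb ET/2$ outside an event of probability $4/\mathbb ET$. It remains to note that $w\le1/T$. ∎

**Lemma 5.4.** *Put $\delta=n^{-1/(2+\nu)}$ and take $S=S_\ell$ with $\ell^s\asymp\delta$. Then $|S_{ij}|\le C\delta^2$, and it is likely that, for all $i$,*
$$\|((I-S)\widetilde Z)_i-Z_i\|+|((I-S)f)_i-F(Z_i)+\mathbb EF(Z)|\le C\delta\log n.$$

*Proof.* Each cube contains a regular grid of order $n\ell^N\asymp\delta^{-2}$ sites. After rescaling to the unit cube, the empirical Gram matrix of the monomials converges to their Lebesgue Gram matrix, uniformly over the cubes. Therefore $|S_{ij}|\le C\delta^2$, $\sum_j|S_{ij}|\le C$ and $\sum_jS_{ij}^2\le C\delta^2$.

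Since $S$ reproduces piecewise Taylor polynomials, $I-S$ maps each trend to a vector with entries of norm at most $C\ell^s\le C\delta$. For $k\ge2$, symmetrisation, the Khintchine–Kahane inequality [17] and Minkowski's inequality give
$$\Big\|\sum_jS_{ij}Z_j\Big\|_{L^k}\le C\sqrt k\Big(\sum_jS_{ij}^2\Big)^{1/2}\|Z\|_{L^k}\le Ck\delta.$$
The same bound holds for $F(Z_j)-\mathbb EF(Z)$, which is sub-Gaussian by (A2) and (A3). Apply Markov's inequality with $k=\log n$ and take a union bound over $i$. ∎

We now exhibit good candidates. In each case we choose a scale $r$ and take $h\asymp r\log^2n$.

By (A2), the set $\{z\in\mathcal S:\|z\|\le\log n\}$ is covered by at most $C_0r^{-d}$ disjoint cells of diameter at most $2r\log n$. Add their complement as a last cell, which is likely to contain no $Z_i$. We use these $M\le Cr^{-d}$ cells in Lemma 5.3. In the three cases below, $JM/n^2\le Cr^{4\alpha}$, so the event of that lemma is likely. We also have $r^{2\alpha}\ge1/n$ throughout.

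*Candidate (a).* Take $r=\max\{n^{-2/(4\alpha+d)},\delta\}$, $J=1$, and $S$ as in Lemma 5.4. Then $D(i,j)$ differs from $\|Z_i-Z_j\|$ by at most $Cr\log n$. Equal labels imply $D\le h$, so $w\le Cr^{4\alpha}$. Also, $D(i,j)\le2h$ implies $\|Z_i-Z_j\|\le3h$. Lemmas 5.2 and 5.4 yield
$$\operatorname{bias}(B)+\operatorname{pen}(B)\lesssim r^{2\alpha}=n^{-\min(\kappa_0,\kappa_1)}. \tag{5.1}$$

*Candidate (b), for $s\le1$.* Take $r=\max\{n^{-2/(4\alpha+d+\nu)},n^{-1/\nu}\}$. Since $r^{1/s}\ge n^{-1/N}$, the class splits into $J\le Cr^{-\nu}$ boxes, each with at least two sites and diameter at most $C_1r^{1/s}$. Choose $\ell\in[2C_1r^{1/s},4C_1r^{1/s})$.

Equal labels imply $D\le2r\log n+Cr+h/2\le h$, so $w\le Cr^{4\alpha}$. If $D(i,j)\le2h$, then $|t_i-t_j|\le2\ell$. In that case each trend changes by at most $Cr$ between the two sites, so $\|Z_i-Z_j\|\le3h$ and $|f_i-f_j|\le Ch^\alpha$. Lemma 5.2 with $S=0$ yields
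$$\operatorname{bias}(B)+\operatorname{pen}(B)\lesssim r^{2\alpha}=n^{-\kappa_2}. \tag{5.2}$$

*Candidate (c).* Put $\kappa_3=4\alpha/\{4\alpha+\nu+\max(d,\nu)\}$ and $r=n^{-\kappa_3/(2\alpha)}$. Take $J=1$, $\ell'\asymp r^{1/s}$, and $S$ as in Lemma 5.4. The piecewise Taylor polynomial $m^*$ of $m_2$ on cubes of side $\ell'$ has bounded coefficients, and $\|m_2-m^*\|\le Cr$ everywhere.

For fixed $z\ne0$, the variable $q|\Pi z|^2/\|z\|^2$ is chi-square with $q$ degrees of freedom. Thus $\|z\|/2\le|\Pi z|\le2\|z\|$ outside an event of probability $2e^{-cq}$. It is likely that this holds for all the differences $Z_i-Z_j$, the remainders $(m_2-m^*)(t_i)$ and the coefficients of $m^*$. Rounding the coefficients of $\Pi m^*$ then gives $\mu\in\mathcal M_{\ell'}$ for which
$$\tfrac12\|Z_i-Z_j\|-Cr\le D(i,j)\le2\|Z_i-Z_j\|+Cr.$$

Consequently $w\le Cr^{-d}/n^2$ and $\operatorname{bias}(B)\lesssim r^{2\alpha}+\delta^2$. Here $x\lesssim r^{-\nu}$, and the choice of $r$ gives
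$$wx\lesssim r^{-d-\nu}/n^2\le r^{4\alpha},\qquad x/n\lesssim r^{-\nu}/n\le r^{2\alpha},\qquad \delta^2\le r^{2\alpha}.$$
The last two inequalities use $\kappa_3\le2\alpha/(2\alpha+\nu)\le2/(2+\nu)$. Therefore
$$\operatorname{bias}(B)+\operatorname{pen}(B)\lesssim n^{-\kappa_3}. \tag{5.3}$$
If $sd\ge N$ then $\kappa_3=\kappa_2$. Otherwise $\kappa_3=2\alpha/(2\alpha+\nu)$.

*End of the proof.* Let $\overline\Gamma=\widehat n^{-1}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}U_{\mathbf i}U_{\mathbf i}^T$. Combine Lemma 5.1 with (5.1)–(5.3), and take a union bound over the $L^N$ classes. Under (3.2), we obtain $\|\widehat\Gamma-\overline\Gamma\|\lesssim\widehat n^{-\kappa}$ with probability tending to one, uniformly over $\mathcal P$. If (3.2) fails, the same holds with $\kappa_3$.

By (A1), (A4) and Davydov's covariance inequality [11], the entries of $U_{\mathbf i}U_{\mathbf i}^T$ have exponentially decaying covariances. Hence $\mathbb E\|\overline\Gamma-\Gamma\|^2\le C/\widehat n$. The map $Q\mapsto Q_{XX}^{-1}Q_{XY}$ is Lipschitz near $\Gamma$, uniformly over $\mathcal P$. It sends $\Gamma,\overline\Gamma,\widehat\Gamma$ to $\beta,\overline\beta,\widehat\beta$ respectively, which proves the theorem. ∎

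### Proof of Theorem 3.2

We compare two mixtures of models. Matching Gaussian moments follows [24, 25]. Hiding a signal by random shifts is the mechanism of multireference alignment [21], and the second moment calculation is related to that for sparse block models [20]. Here the shifts must form a smooth trend, and the observed curves partly reveal them.

Write $n=\widehat n$. We may take $p=1$, by adding independent standard normal covariates with zero coefficients. Identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$. Let the $Z_i$ be i.i.d. $\mathcal N(0,I_d)$, and let $m_1=m_3=0$.

First take $g=g_X=m_2=0$, independent standard normal $\theta$ and $\varepsilon$, and $\beta\in\{0,n^{-1/2}\}$. The Kullback–Leibler divergence is $1/2$, so the total variation distance is at most $1/2$. This proves the bound at the level $1/(2\sqrt n)$.

For the other level, put
$$r=n^{-\kappa/(2\alpha)},\quad \tau=\frac r{\log^2n},\quad \ell=(\tau\log n)^{1/s},\quad j=\lceil\log n\rceil,\quad \Lambda=j^3,\quad \rho=\frac{(\tau/\Lambda)^{2\alpha}}{\log n}.$$
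Then $cn^{-\kappa}\log^{-11}n\le\rho\le r^{2\alpha}/\log n$.

*Step 1: a periodic profile.* Let $k_0=\lceil4/\kappa\rceil$. Take the Gauss–Hermite rule for $\mathcal N(0,1)$ with $k_0+1$ nodes $x_l$ and positive weights $w_l$. Let $\upsilon$ be the uniform law on the convex hull of the nodes, and let $v_l$ be the $\upsilon$-mean of the $l$-th Lagrange polynomial.

For small $\epsilon>0$, the measure $\epsilon\upsilon+\sum_l(w_l-\epsilon v_l)\delta_{x_l}$ is a probability law whose first $k_0$ moments are Gaussian. It dominates $\epsilon\upsilon$, so its quantile function $Q$ is Lipschitz. The function $\psi(u)=Q(2\operatorname{dist}(u,\mathbb Z))$ is therefore bounded, Lipschitz and 1-periodic, and
$$\int_0^1H_k(\psi(u))\,du=0,\qquad1\le k\le k_0, \tag{5.4}$$
where the $H_k$ are the orthonormal Hermite polynomials.

*Step 2: a random phase.* Let $\chi_1$ be the convolution of $1_{[-1/2,3/2]}$ with $j+2$ centred uniform densities of width $1/(j+2)$. It equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. It is of class $C^{j+1}$, with $|\chi_1^{(k)}|\le(2j+4)^k$ for $k\le j+1$.

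Put $\chi(y)=\prod_{l=1}^d\chi_1(y_l)$. With i.i.d. uniform variables $\zeta_{\mathbf c}$ on $[0,1]$, define
$$\Theta(z)=\Lambda z_1/\tau+\sum_{\mathbf c\in\mathbb Z^d}\zeta_{\mathbf c}\,\chi(z/\tau-\mathbf c).$$
The function $\psi\circ\Theta$ is bounded and has Lipschitz constant at most $C\Lambda/\tau$. Hence the $\alpha$-Hölder constant of $\sqrt\rho\,\psi\circ\Theta$ tends to zero, uniformly in $\zeta$.

For fixed $z$, the variable $\Theta(z)$ is exactly uniform modulo 1, because some $\zeta_{\mathbf c}$ has coefficient 1. The next lemma shows that, for fixed $\zeta$, a small random shift has almost the same effect.

**Lemma 5.5.** *Fix $\zeta$, $z$ and $\sigma\in[\tau,3^{N/2}\tau]$, and let $v\sim\mathcal N(0,1)$. For large $n$, uniformly in these choices, $\Theta(z+\sigma ve_1)$ modulo 1 has a density within $n^{-2}$ of 1.*

*Proof.* Put $\phi(v)=\Theta(z+\sigma ve_1)/\Lambda$. Then $\phi'\ge1/2$, and $|\phi^{(k)}|\le(Cj)^{k-1}$ for $2\le k\le j+1$. Let $\gamma$ be the standard normal density, and put $\mathcal Du=(u/\phi')'$.

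By induction, $\mathcal D^j\gamma$ is a sum of at most $(3j)^j$ terms of the form
$$\pm\gamma^{(i_0)}\phi^{(i_1)}\cdots\phi^{(i_b)}(\phi')^{-j-b},\qquad i_1,\dots,i_b\ge2,\qquad i_0+\sum_{l=1}^b(i_l-1)=j.$$
Since $\|\gamma^{(i)}\|_{L^1}\le\sqrt{i!}$, it follows that $\|\mathcal D^j\gamma\|_{L^1}\le(Cj^2)^j$. Integrating by parts $j$ times gives, for each integer $k\ne0$,
$$|\mathbb Ee^{2\pi\mathrm ik\Lambda\phi(v)}|\le\Big(\frac{Cj^2}{|k|\Lambda}\Big)^j=\Big(\frac C{|k|j}\Big)^j.$$
These bounds sum to less than $n^{-2}$, and Fourier inversion completes the proof. ∎

*Step 3: a random trend.* If $\kappa=\kappa_0$, take $m_2=0$. Otherwise $\kappa=\max(\kappa_1,\kappa_2)$, and we proceed as follows.

Fix a smooth function $\chi_0:\mathbb R^N\to[0,1]$ that equals $1$ on $[0,1]^N$ and vanishes outside $(-1,2)^N$. Set
$$m_2(t)=e_1\sum_{\mathbf a}\xi_{\mathbf a}\,\chi_0(t/\ell-\mathbf a).$$
The sum runs over the $O(\ell^{-N})$ indices $\mathbf a\in\mathbb Z^N$ whose bump meets $[0,1]^N$. The $\xi_{\mathbf a}$ are i.i.d. $\mathcal N(0,2\tau^2)$, and $\xi$, $\zeta$ and $(Z_i)$ are independent. With probability tending to one, the $s$-Hölder norm of $m_2$ is at most $C\tau\ell^{-s}\sqrt{\log n}=o(1)$.

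Let $\Phi_{i\mathbf a}=\chi_0(t_i/\ell-\mathbf a)$. Bounding its row and column sums gives $\|\Phi\|^2\le C(1+n\ell^N)$. Since $\kappa\ge\kappa_1$, we have $nr^{2+\nu}\le1$, and so $\tau^2\|\Phi\|^2\to0$. Given $\widetilde Z=(\widetilde Z_i)_i$, the vector $\xi$ is therefore Gaussian with covariance
$$\{(2\tau^2)^{-1}I+\Phi^T\Phi\}^{-1}\succeq\tau^2I.$$
Without changing the joint law, we may thus write
$$\xi=\xi'+\xi'',\qquad \xi''\sim\mathcal N(0,\tau^2I)\ \text{ independent of }(\widetilde Z,\xi',\zeta). \tag{5.5}$$

*Step 4: the two hypotheses.* Both use the trend of Step 3. Under the null hypothesis, $X_i$ and $Y_i$ are independent standard normal variables, independent of everything else, so $\beta=0$. Under the alternative,
$$(X_i,Y_i)^T=\sqrt{\rho/2}\;\psi(\Theta(Z_i))\,\mathbf 1+U_i,\qquad U_i\sim\mathcal N\big(0,I_2-\tfrac\rho2\mathbf 1\mathbf 1^T\big),$$
where $\mathbf 1=(1,1)^T$ and the $U_i$ are i.i.d. and independent of the other variables.

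Regressing the second coordinate of $U_i$ on the first shows that this is model (2.1) with
$$\beta=-\frac\rho{2-\rho},\qquad g_X=\sqrt{\rho/2}\;\psi\circ\Theta,\qquad g=(1-\beta)g_X.$$
Both priors give probability $1-o(1)$ to $\mathcal P$, and the slopes differ by at least $\rho/2$. Let $P_0$ and $P_1$ be the two mixture laws of the data. It suffices to show that $\chi^2(P_1\|P_0)\to0$. Every estimator then errs by at least $\rho/4$, with probability at least $1/2-o(1)$, under some model in $\mathcal P$.

*Step 5: expansion of the likelihood ratio.* The differences $X_i-Y_i$ are independent noise with the same law under both hypotheses, so we discard them. Given the latent variables, $W_i=(X_i+Y_i)/\sqrt2$ has law $\mathcal N(0,1)$ under the null, and $\mathcal N(\sqrt\rho\,\psi(\Theta(Z_i)),1-\rho)$ under the alternative.

By Mehler's formula, the density of $\mathcal N(\sqrt\rho\,y,1-\rho)$ with respect to $\mathcal N(0,1)$ is $1+\lambda_y$, where
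$$\lambda_y=\sum_{k\ge1}\rho^{k/2}H_k(y)H_k\in L^2(\gamma).$$
Since $|H_k(y)|\le e^{y^2/4}$ [14], we have $\|\lambda_y\|\le a:=C\sqrt\rho$ for $y$ in the range of $\psi$. By (5.4) and $\rho^{k_0}\le n^{-4}$, we also have $\|\int_0^1\lambda_{\psi(u)}du\|\le Can^{-2}$. Consequently
$$\|\mathbb E\lambda_{\psi(\vartheta)}\|\le a/n \tag{5.6}$$
for every random variable $\vartheta$ whose density modulo 1 is within $n^{-2}$ of 1.

For a nonempty set $E$ of sites, put
$$\Delta_E=\mathbb E\Big[\bigotimes_{i\in E}\lambda_{\psi(\Theta(Z_i))}\,\Big|\,\widetilde Z\Big]\in L^2(\gamma^{\otimes E}).$$
The law of $\widetilde Z$ is the same under both hypotheses, so $dP_1/dP_0=1+\sum_E\Delta_E((W_i)_{i\in E})$. Each $\lambda_y$ has mean zero, so these terms are orthogonal under $P_0$. Hence
$$\chi^2(P_1\|P_0)=\sum_{E\ne\emptyset}\mathbb E\|\Delta_E\|^2. \tag{5.7}$$

*Step 6: two bounds for each term.* Let $v(E)$ count the $i\in E$ with $|Z_i-Z_{i'}|_\infty\ge3\tau$ for every other $i'\in E$. Condition on $\widetilde Z$ and the trend, and average over $\zeta$. The factor of each such $i$ depends on variables $\zeta_{\mathbf c}$ that enter no other factor, and its phase is uniform. By (5.6),
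$$\|\Delta_E\|\le a^{|E|}\,\mathbb E[n^{-v(E)}|\widetilde Z]. \tag{5.8}$$

When the trend is random, let $u(E)$ count the $i\in E$ with $|t_i-t_{i'}|_\infty\ge3\ell$ for every other $i'\in E$. Use (5.5), condition on $(\widetilde Z,\xi',\zeta)$, and average over $\xi''$. We have
$$Z_i=\widetilde Z_i-(\Phi\xi')_ie_1-(\Phi\xi'')_ie_1,$$
and $(\Phi\xi'')_i$ is centred normal with standard deviation in $[\tau,3^{N/2}\tau]$. The factor of each site counted by $u(E)$ depends on coordinates of $\xi''$ that enter no other factor. Lemma 5.5 and (5.6) give
$$\|\Delta_E\|\le a^{|E|}n^{-u(E)}. \tag{5.9}$$
When $m_2=0$, set $u(E)=0$, so that (5.9) holds trivially.

The number $u(E)$ is not random. Multiplying (5.8) by (5.9) and taking expectations yields
$$\mathbb E\|\Delta_E\|^2\le a^{2|E|}\,n^{-u(E)}\,\mathbb En^{-v(E)}. \tag{5.10}$$
This factorisation is what makes $d$ and $\nu$ add. One counting lemma handles both factors.

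**Lemma 5.6.** *Consider $k$ i.i.d. points and a symmetric relation of nearness. Suppose that a random point is near any fixed point with probability at most $\pi$. Let $v$ count the points that are near none of the others. Then, for $\eta>0$,*
$$\mathbb E\eta^v\le(\eta+2\sqrt{k\pi})^k.$$

*Proof.* A graph on $t$ vertices with no isolated vertex has a dominating set of size at most $t/2$: take the smaller colour class of a two-coloured spanning forest. There are at most $2^t$ choices for this set. Given the positions of its points, each of the other vertices is independently near one of them with probability at most $\min(1,k\pi)$.

A specified set of $t$ indices is therefore the set of non-isolated points with probability at most $(2\sqrt{k\pi})^t$. Multiply by $\eta^{k-t}$ and sum over all such sets. ∎

*Step 7: summation.* For the curves, the lemma applies with $\pi_Z=(6\tau)^d$.

For the sites, draw $k$ of them independently and uniformly, and call two sites near if $0<|t-t'|_\infty<3\ell$. The lemma applies with some $\pi_t\le C\ell^N$, and with $\pi_t=0$ if $\ell=o(n^{-1/N})$. Keeping only the draws without repetition gives
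$$\sum_{|E|=k}n^{-u(E)}\le\frac{n^k}{k!}\big(n^{-1}+2\sqrt{k\pi_t}\big)^k.$$
When $m_2=0$, this holds with $\pi_t=1$. By (5.7), (5.10) and $k^k/k!\le e^k$,
$$\chi^2(P_1\|P_0)\le\sum_{k\ge1}\Big\{ea^2n\big(n^{-1}+2\sqrt{\pi_t}\big)\big(n^{-1}+2\sqrt{\pi_Z}\big)\Big\}^k\le\sum_{k\ge1}\big\{C\rho+C\rho n\sqrt{\pi_t\pi_Z}\big\}^k.$$

It remains to check that $\rho^2n^2\pi_t\pi_Z\to0$.

- If $\kappa=\kappa_0$, it is at most $Cn^2r^{4\alpha+d}/\log^2n=C/\log^2n$.
- If $\kappa<\kappa_0$ and $\nu\le4\alpha+d$, then $\kappa\ge\kappa_2=4\alpha/(4\alpha+d+\nu)$. It is then at most $Cn^2r^{4\alpha+d+\nu}/\log^2n\le C/\log^2n$.
- If $\kappa<\kappa_0$ and $\nu>4\alpha+d$, then $\kappa\ge\kappa_2=2\alpha/\nu$. Hence $\ell^s\le n^{-s/N}/\log n$, and $\pi_t=0$.

In every case the divergence tends to zero. Since $\rho/4\ge n^{-\kappa}\log^{-12}n$ for large $n$, the theorem follows. ∎

### Proof of Corollary 3.3

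The numbers $\kappa_0-\frac12$, $\kappa_1-\frac12$ and $\kappa_2-\frac12$ have the signs of $4\alpha-d$, $4\alpha-2-\nu$ and $4\alpha-d-\nu$ respectively. By (3.1), $\kappa-\frac12$ has the sign of $4\alpha-d^*$. Part (ii) now follows from Theorem 3.2.

In part (i), Theorem 3.1 gives $\widehat\beta-\overline\beta=o_{\mathbb P}(\widehat n^{-1/2})$. This is immediate under (3.2). If (3.2) fails and $d\ge2$, it follows from $2\alpha/(2\alpha+\nu)\ge\kappa_1>1/2$.

It remains to treat $\overline\beta$. Let $\alpha_{k,l}(m)$ be the strong mixing coefficient for sets of at most $k$ and $l$ sites at distance at least $m$. Bolthausen's central limit theorem [6] applies to a centred stationary real field under the following conditions:

- the field has a moment of order $2+\eta$, and $\sum_m m^{N-1}\alpha_{1,1}(m)^{\eta/(2+\eta)}<\infty$, for some $\eta>0$;
- $\sum_m m^{N-1}\alpha_{k,l}(m)<\infty$ for $k+l\le4$;
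- $\alpha_{1,\infty}(m)=o(m^{-N})$.

By (A1) and (A4), these hold for every linear combination of the coordinates of $\theta_{\mathbf i}\varepsilon_{\mathbf i}$. In a direction of zero limiting variance, the normalised sum tends to zero in $L^2$. Hence $\widehat n^{-1/2}\sum\theta_{\mathbf i}\varepsilon_{\mathbf i}$ converges in law to $\mathcal N(0,\Omega)$. Since $\overline\Gamma_{XX}\to\Sigma$ in probability, (2.3) gives (3.3). ∎

### Proof of Proposition 3.4

Work in one residue class, as in the proof of Theorem 3.1. Choose $\eta\in(0,1)$ so small that $2(1-\eta)/\nu$ and $2\alpha(1-\eta)/d$ both exceed $1/2$. Take candidate (d) with $\ell^{-N}\asymp n^{1-\eta}$, $r=n^{-(1-\eta)/d}$ and $h\asymp r\log^2n$.

Since $m_2$ is constant, $D(i,j)=\|Z_i-Z_j\|$. By (A2), it is likely that $K\le Cr^{-d}$, and then $k=\operatorname{rank}P\le Cn^{1-\eta}$. We have
$$\operatorname{tr}B=1,\qquad\|B\|\le2/n,\qquad\|B-I/n\|_F^2=\frac k{n(n-k)},$$
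so $\operatorname{pen}(B)\lesssim n^{-(1+\eta)/2}$.

Approximate the trends by their piecewise Taylor polynomials, and $F(Z_i)$ by its value at the centre of the group of $i$. The columns of the resulting matrix lie in the range of $P$. Therefore
$$\operatorname{bias}(B)\le C(\ell^{2s}+h^{2\alpha})\lesssim n^{-2(1-\eta)/\nu}+n^{-2\alpha(1-\eta)/d}.$$
All three exponents exceed $1/2$. Lemma 5.1 and the end of the proof of Theorem 3.1 give $\widehat\beta-\overline\beta=o_{\mathbb P}(\widehat n^{-1/2})$, and (3.3) follows as in Corollary 3.3. ∎
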